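# A SHORT CONVERGENCE PROOF FOR AN INERTIAL PROJECTION METHOD FOR SPLIT EQUILIBRIUM PROBLEMS, UNDER A CORRECTED STEP-SIZE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of weak convergence for Ogbuisi's inertial projection method for solvable split equilibrium problems. The bifunctions are pseudomonotone and paramonotone, with the usual convexity, semicontinuity and bounded-subgradient assumptions. The original theorem is false as printed, because it omits the step-size condition $\sum\beta_n/\rho_n=\infty$. We prove it with this condition added, and show that every admissible choice of parameters violating the condition fails on a one-dimensional problem. The proof rests on one inequality for the maximum of two squared distances. It needs no monotonicity of the inertial or relaxation parameters.

**Keywords.** Split equilibrium problem; Inertial method; Diagonal subgradient; Paramonotone bifunction; Weak convergence.

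## 1. INTRODUCTION

For a nonempty closed convex set $C$ in a real Hilbert space and a bifunction $f:C\times C\to\mathbb R$, the *equilibrium problem* [1] asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Now take two such sets $C\subset H_1$ and $Q\subset H_2$, bifunctions $f_1$ on $C$ and $f_2$ on $Q$, and a bounded linear operator $A:H_1\to H_2$. The *split equilibrium problem* asks for a point of
$$\Omega=\{x\in EP(f_1,C):Ax\in EP(f_2,Q)\}.$$
We also write $S=\{x\in C:Ax\in Q\}$, so that $\Omega\subset S$.

Building on the subgradient method of Santos and Scheimberg [2], Hieu [3] proposed a method for this problem that uses only projections and subgradients. One of its step sizes depends on $\|A\|$. Its subgradient steps are governed by sequences $\{\beta_n\}$ and $\{\rho_n\}$ that satisfy, among other conditions,
$$\sum_{n=1}^\infty\frac{\beta_n}{\rho_n}=\infty. \tag{1.1}$$
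Ogbuisi [4] added inertia, relaxation and a step size that does not use $\|A\|$; the result is Algorithm 3.1 below. His main theorem [4, Theorem 3.1] asserts weak convergence to a point of $\Omega$, but does not assume (1.1).

**That statement is false as printed** (Proposition 3.1). Its proof passes from $\alpha_nf_1(z_n,x^*)\to0$ in [4, (3.47)] to $f_1(z_n,x^*)\to0$, although the steps $\alpha_n$ tend to zero. Restoring (1.1) does not justify this inference. The usual argument then gives $f_1(z_n,x^*)\to0$ only along a subsequence, and hence *one* weak cluster point in $\Omega$. This suffices in finite dimensions, but in general Opial's lemma needs *all* weak cluster points. The same passage is left without an argument in the arXiv versions of the related non-inertial results [3, Theorem 3.4] and [5, Theorem 1].

We prove that, under the hypotheses of [4], the iterates always converge weakly to a point of $S$, and that the limit lies in $\Omega$ when (1.1) holds. By Proposition 3.1, no weaker condition on the parameters can replace (1.1). Two observations keep the proof short.

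1. The next iterate $x_{n+1}$ and the next extrapolated point $w_{n+1}$ are convex combinations of the same two points. Hence $\max\{\|x_n-q\|^2,\|w_n-q\|^2\}$ satisfies a first-order inequality. This replaces the inertial analysis in [4, (3.20)–(3.46)], including the lemma of Alvarez and Attouch [6].
2. That inequality holds for all $q\in S$, not only for solutions. It can therefore be applied at an arbitrary weak cluster point, and it forces that point to be a solution.

Step 1 of our proof condenses the estimates in [3, Lemmas 3.1–3.2] and [4]. Maxima of distances are a familiar tool for iterations with delays [7], and Combettes and Glaudin [8] treat inertial and mean value iterations in a common framework. Step 4 waits for the next index with a small residual, a classical device for diminishing steps [9, 10]. There it is combined with a Lipschitz-type bound on the change of the residual. No such bound is assumed here, and we compare distances instead.

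## 2. PRELIMINARIES

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_C$ satisfies $\langle x-P_Cx,q-P_Cx\rangle\le0$ for $x\in H$ and $q\in C$. Consequently
$$\|P_Cx-q\|^2\le\|x-q\|^2-\|x-P_Cx\|^2. \tag{2.1}$$
Expanding the squares gives the identities
$$\|(1-t)x+th-q\|^2=(1-t)\|x-q\|^2+t\|h-q\|^2-t(1-t)\|h-x\|^2, \tag{2.2}$$
$$\|x-q\|^2-\|x-p\|^2=2\langle x,p-q\rangle+\|q\|^2-\|p\|^2. \tag{2.3}$$
We need two standard facts and include their proofs.

**Lemma 2.1.** *Let $a_n,d_n,\delta_n\ge0$, with $\sum\delta_n<\infty$ and $a_{n+1}\le a_n-d_n+\delta_n$ for large $n$. Then $\{a_n\}$ converges and $\sum d_n<\infty$.*

*Proof.* The nonnegative sequence $a_n+\sum_{j\ge n}\delta_j$ eventually decreases by at least $d_n$ at step $n$. ∎

**Lemma 2.2** (Opial [11]). *Let $D\subset H$ be nonempty. If $\{\|x_n-q\|\}$ converges for every $q\in D$, and every weak cluster point of $\{x_n\}$ lies in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

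*Proof.* The sequence is bounded. If $p$ and $q$ are weak cluster points, then $\langle x_n,p-q\rangle$ converges by (2.3). Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. ∎

**Definition 2.1.** A bifunction $f$ on $C$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strongly pseudomonotone* if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. When $f(x,x)=0$, its *$\varepsilon$-diagonal subdifferential* at $x\in C$ is
$$\partial_\varepsilon f(x,\cdot)(x)=\{g\in H:\langle g,y-x\rangle\le f(x,y)+\varepsilon\ \ \forall y\in C\}.$$
This set is nonempty if $\varepsilon>0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

## 3. MAIN RESULTS

Throughout, $f_1$ satisfies the following conditions on $C$, and $f_2$ satisfies them on $Q$.

- **A1.** $f_1$ is pseudomonotone and vanishes on the diagonal.
- **A2.** Each $f_1(x,\cdot)$ is convex and lower semicontinuous, and each $f_1(\cdot,y)$ is weakly upper semicontinuous.
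- **A3.** The $\varepsilon$-diagonal subgradients that the algorithm selects, with $\varepsilon\le1$, at points of a bounded set form a bounded set.
- **A4.** (Paramonotonicity.) If $x\in EP(f_1,C)$, $y\in C$ and $f_1(y,x)=0$, then $y\in EP(f_1,C)$.

**Algorithm 3.1** ([4]). Take $x_0,x_1\in C$, $\lambda_1>0$, $\mu\in(0,1)$, and parameters such that

- **C1.** $\rho_n\ge\rho>0$, $\beta_n>0$, $\varepsilon_n>0$, $\sum\beta_n\varepsilon_n/\rho_n<\infty$ and $\sum\beta_n^2<\infty$;
- **C2.** $\theta_n\ge0$, and $c\le\tau_n\le(1+\theta_{n+1})\tau_n\le1-c$ for some $c>0$.

For $n\ge1$, compute
$$\begin{aligned}
&w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad u_n=P_Q(Aw_n),\\
&y_n=P_{Q_n}(u_n-\gamma_nv_n),\qquad v_n\in\partial_{\varepsilon_n}f_2(u_n,\cdot)(u_n),\qquad \gamma_n=\beta_n/\max\{\rho_n,\|v_n\|\},\\
&z_n=P_C(w_n+\lambda_nA^*r_n),\qquad r_n=y_n-Aw_n,\\
&h_n=P_{C_n}(z_n-\alpha_ng_n),\qquad g_n\in\partial_{\varepsilon_n}f_1(z_n,\cdot)(z_n),\qquad \alpha_n=\beta_n/\max\{\rho_n,\|g_n\|\},\\
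&x_{n+1}=(1-\tau_n)x_n+\tau_nh_n,\qquad \lambda_{n+1}=\min\{\lambda_n,\ \mu\|r_n\|^2/\|A^*r_n\|^2\}.
\end{aligned}$$
Here $\lambda_{n+1}=\lambda_n$ if $A^*r_n=0$, and
$$Q_n=\{y:\langle y-u_n,Aw_n-u_n\rangle\le0\}\supset Q,\qquad C_n=\{x:\langle x-z_n,w_n+\lambda_nA^*r_n-z_n\rangle\le0\}\supset C.$$

**Remark 3.1.** Conditions A1, A2, A4 and C1 are those of [4]. The other two are weaker than their counterparts there.

(a) In [4], $\{\theta_n\}$ and $\{\tau_n\}$ are nondecreasing, $0\le\theta_n\le1$, and $0<\tau<\tau_n\le1/(2+\sigma)$ with $\sigma>0$. This gives C2 with $c=\min\{\tau,\sigma/(2+\sigma)\}$.

(b) In [4], the whole $\varepsilon$-diagonal subdifferential is assumed bounded. We bound only the selected subgradients, since the whole set is unbounded wherever $C$ has a nonzero normal vector.

**Theorem 3.1.** *Assume A1–A4, C1–C2 and $\Omega\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to some $x^+\in S$. If (1.1) holds, then $x^+\in\Omega$.*

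*Proof.* Put $s_n=\beta_n/\rho_n$ and $e_n=2s_n\varepsilon_n+\beta_n^2$. Then $\sum e_n<\infty$, both $\alpha_n$ and $\gamma_n$ are at most $s_n$, and both $\alpha_n\|g_n\|$ and $\gamma_n\|v_n\|$ are at most $\beta_n$.

The sequence $\{\lambda_n\}$ is nonincreasing. It is constant if $A=0$, and is at least $\min\{\lambda_1,\mu/\|A\|^2\}$ otherwise. So it has a limit $\lambda>0$. From now on, $n$ is so large that $\mu\lambda_n\le\lambda_{n+1}$. By the definition of $\lambda_{n+1}$, this gives $\lambda_n\|A^*r_n\|^2\le\|r_n\|^2$.

**Step 1: from $w_n$ to $h_n$.** Let $q\in S$, so that $q\in C\subset C_n$ and $Aq\in Q\subset Q_n$. Apply (2.1) to each projection, expand the square, and use the subgradient inequalities:
$$\begin{aligned}
\|h_n-q\|^2&\le\|z_n-q\|^2+2\alpha_nf_1(z_n,q)+e_n,\\
\|z_n-q\|^2&\le\|w_n-q\|^2+\lambda_n\big(2\langle Aw_n-Aq,r_n\rangle+\|r_n\|^2\big)\\
&=\|w_n-q\|^2+\lambda_n\big(\|y_n-Aq\|^2-\|Aw_n-Aq\|^2\big),\\
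\|y_n-Aq\|^2&\le\|u_n-Aq\|^2+2\gamma_nf_2(u_n,Aq)+e_n\\
&\le\|Aw_n-Aq\|^2-\|u_n-Aw_n\|^2+2\gamma_nf_2(u_n,Aq)+e_n.
\end{aligned}$$
With $F_n(q)=\alpha_nf_1(z_n,q)+\lambda_n\gamma_nf_2(u_n,Aq)$ and $\delta_n=(1+\lambda_1)e_n$, these combine to
$$\|h_n-q\|^2\le\|w_n-q\|^2-\lambda\|u_n-Aw_n\|^2+2F_n(q)+\delta_n. \tag{3.1}$$

**Step 2: the inertial term.** Set
$$V_n(q)=\max\{\|x_n-q\|^2,\|w_n-q\|^2\}.$$
Both $x_{n+1}$ and $w_{n+1}$ have the form $(1-t)x_n+th_n$, with $t=\tau_n$ and $t=(1+\theta_{n+1})\tau_n$ respectively. Both values lie in $[c,1-c]$. Apply (2.2) and (3.1) to whichever of the two points is farther from $q$. For some $t_n=t_n(q)\in[c,1-c]$, we get
$$V_{n+1}(q)\le V_n(q)-c^2\|h_n-x_n\|^2-c\lambda\|u_n-Aw_n\|^2+2t_nF_n(q)+\delta_n. \tag{3.2}$$

**Step 3: consequences of (3.2).** Let $p\in\Omega$. By A1, $f_1(z_n,p)\le0$ and $f_2(u_n,Ap)\le0$. Lemma 2.1 shows that $\{V_n(p)\}$ converges and that
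$$h_n-x_n\to0,\qquad u_n-Aw_n\to0,\qquad \sum|F_n(p)|<\infty. \tag{3.3}$$
In particular, $\{x_n\}$ is bounded. We have $\|w_{n+1}-x_{n+1}\|\le\|h_n-x_n\|$, and also $\|h_n-z_n\|\le\beta_n$ because $z_n\in C_n$. Hence
$$w_n-x_n\to0,\qquad z_n-x_n\to0,\qquad u_n-Ax_n\to0. \tag{3.4}$$
Since $C$ and $Q$ are weakly closed, every weak cluster point of $\{x_n\}$ lies in $S$. Moreover, $V_n(q)-\|x_n-q\|^2\to0$ for every $q$. Thus $\{\|x_n-p\|\}$ converges for every $p\in\Omega$.

Now let $q\in S$. The sequences $\{z_n\}$ and $\{u_n\}$ lie in weakly compact subsets of $C$ and $Q$. By A2, $f_1(z_n,q)$ and $f_2(u_n,Aq)$ are therefore bounded above. So (3.2) gives a constant $M=M(q)\ge0$ with
$$V_{n+1}(q)\le V_n(q)+Ms_n+\delta_n. \tag{3.5}$$
If $\sum s_n<\infty$, then $\{\|x_n-q\|\}$ converges for every $q\in S$ by Lemma 2.1, and Lemma 2.2 with $D=S$ finishes the proof.

**Step 4: if $\sum s_n=\infty$, every weak cluster point is a solution.** Fix $x^*\in\Omega$ and define the nonnegative residual
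$$b_n=\begin{cases}-f_1(z_n,x^*)-f_2(u_n,Ax^*),&\varepsilon_n\le1,\\ 1,&\varepsilon_n>1.\end{cases}$$
By A3, there is $L\ge\rho$ that bounds $\|g_n\|$ and $\|v_n\|$ whenever $\varepsilon_n\le1$. For these $n$ we have $\alpha_n,\gamma_n\ge(\rho/L)s_n$, so $s_nb_n$ is at most a constant times $|F_n(x^*)|$. For the other $n$ we have $s_nb_n\le s_n\varepsilon_n$. Hence $\sum s_nb_n<\infty$ by (3.3) and C1.

Let $x_{n_k}\rightharpoonup q$, so that $q\in S$. Thin out the subsequence until $\sum_{j\ge n_k}s_jb_j\le1/k^2$. Let $m_k$ be the first index $m\ge n_k$ with $b_m<1/k$; it exists because $\sum s_n=\infty$. Then
$$\sum_{n_k\le j<m_k}s_j\le k\sum_{j\ge n_k}s_jb_j\le\frac1k.$$
Summing (3.5) over $n_k\le n<m_k$ therefore yields
$$\limsup_{k\to\infty}\big(\|x_{m_k}-q\|^2-\|x_{n_k}-q\|^2\big)\le0. \tag{3.6}$$

Passing to a subsequence, assume that $x_{m_k}\rightharpoonup p\in S$. By (3.4), $z_{m_k}\rightharpoonup p$ and $u_{m_k}\rightharpoonup Ap$. Since $b_{m_k}<1/k$, both $f_1(z_{m_k},x^*)$ and $f_2(u_{m_k},Ax^*)$ tend to zero. Hence $f_1(p,x^*)$ and $f_2(Ap,Ax^*)$ are nonnegative by A2. They are nonpositive by A1, so A4 gives $p\in\Omega$.

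Finally, by (2.3),
$$2\langle x_{m_k}-x_{n_k},p-q\rangle=\big(\|x_{m_k}-q\|^2-\|x_{n_k}-q\|^2\big)-\big(\|x_{m_k}-p\|^2-\|x_{n_k}-p\|^2\big).$$
The left side tends to $2\|p-q\|^2$. The first bracket satisfies (3.6), and the second tends to zero because $p\in\Omega$. Thus $q=p\in\Omega$, and Lemma 2.2 with $D=\Omega$ completes the proof. ∎

The next result shows that (1.1) is exactly the missing hypothesis.

**Proposition 3.1.** *Let the parameters satisfy C1–C2 but not (1.1). Then there are a problem on $\mathbb R$ satisfying A1–A4, with $\Omega=\{0\}$, and starting points such that $x_n\ge1$ for all $n$, whichever subgradients are selected.*

*Proof.* Take $H_1=H_2=C=Q=\mathbb R$, $A=I$, $f_1(x,y)=|y|-|x|$ and $f_2=0$. Then $\Omega=\{0\}$, and A1, A2 and A4 hold. For every $\varepsilon$, all diagonal subgradients of $f_1$ lie in $[-1,1]$, and those of $f_2$ vanish. So A3 holds, even in the form stated in [4].

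Here $Q_n=C_n=\mathbb R$ and $u_n=y_n=z_n=w_n$. Thus $h_n=w_n-\alpha_ng_n\ge w_n-s_n$. Since $x_{n+1}$ and $w_{n+1}$ lie between $x_n$ and $h_n$,
$$\min\{x_{n+1},w_{n+1}\}\ge\min\{x_n,w_n\}-s_n.$$
It remains to start from $x_0=x_1=1+\sum_{n\ge1}s_n$. ∎

For example, $\beta_n=2^{-n}$, $\rho_n=\varepsilon_n=1$, $\theta_n=1/2$ and $\tau_n=1/3$ meet every requirement of [4]. With $x_0=x_1=2$, they give a counterexample to [4, Theorem 3.1].

The strong convergence result [4, Theorem 3.2] assumes $2\alpha_n\gamma>1$. This cannot hold for all $n$, because $\alpha_n\le\beta_n/\rho\to0$. Condition (1.1) can take its place.

**Theorem 3.2.** *Assume A1–A4, C1–C2, (1.1) and $\Omega\neq\emptyset$, and let $f_1$ be strongly pseudomonotone. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* In Step 4 we have $\gamma\|z_{m_k}-x^*\|^2\le b_{m_k}\to0$. By (3.4), the convergent sequence $\{\|x_n-x^*\|\}$ has limit zero. ∎

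## 4. APPLICATION TO SPLIT OPTIMIZATION PROBLEMS

Let $\varphi_1:C\to\mathbb R$ and $\varphi_2:Q\to\mathbb R$ be convex and lower semicontinuous, and put
$$\Omega_1=\{x\in\operatorname{argmin}_C\varphi_1:\ Ax\in\operatorname{argmin}_Q\varphi_2\}.$$

**Corollary 4.1.** *Run Algorithm 3.1 with $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$ for $i=1,2$. Assume A3, C1–C2, (1.1) and $\Omega_1\ne\emptyset$. Then $\{x_n\}$ converges weakly to a point of $\Omega_1$.*

*Proof.* Here $\Omega=\Omega_1$, and A1 and A4 are immediate. Condition A2 holds because convex lower semicontinuous functions are weakly lower semicontinuous. Apply Theorem 3.1. ∎

Condition A3 holds, for instance, if each $\varphi_i$ is the restriction of a convex function on $H_i$ that is bounded on bounded sets, and the $\varepsilon$-subgradients of that function are used. The example in Proposition 3.1 is of this type, so [4, Corollary 4.1] also needs (1.1).

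## 5. CONCLUSIONS

Under A1–A4, C1–C2 and $\Omega\ne\emptyset$, Algorithm 3.1 converges weakly. Its limit is a solution for all such problems and starting points if and only if $\sum\beta_n/\rho_n=\infty$. Convergence follows from the single inequality (3.2), applied first at solutions and then at weak cluster points.
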